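# Clipping Under a Reused Random Mask in Differentially Private Federated Learning: The Square-Root Rule Fails in Exactly One Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparsified federated learning (FL) with differential privacy (DP), a client retains a random fraction $s=k/d$ of the model coordinates. It has been proposed to shrink the clipping threshold, and with it the noise, by a factor $\sqrt s$. This rule is derived for a gradient that is independent of the mask, but the mask is reused for many local steps. In this paper, we determine what remains of the rule under reuse. First, we show that no single threshold improves on the worst-case rate of unscaled clipping, even after a uniformly random rotation. Then, we prove that after such a rotation only one direction is responsible. For every convex Lipschitz loss, with high probability and simultaneously at all points of the retained subspace, the part of the masked gradient orthogonal to the local displacement is at most $O(\sqrt{s\ln(3/s)})$ times the Lipschitz constant. This order is optimal, and the bound extends to smooth non-convex losses. Finally, we derive a two-threshold algorithm and the minimax excess loss of convex local training on $n$ records. Under $\epsilon$-DP it is $\Theta(\min\{\sqrt s,(1+k^{3/2}/\sqrt d)/(n\epsilon)\})$. Under $\rho$-concentrated DP it is $\min\{\sqrt s,(1+k/\sqrt d)/(n\sqrt\rho)\}$, up to a factor $O(\sqrt{\ln(3/s)})$. The general-purpose rates are $k/(n\epsilon)$ and $\sqrt k/(n\sqrt\rho)$.

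## I. Introduction

Clients in federated learning (FL) must keep their uploads both short and private. Random sparsification addresses the first requirement. Differentially private stochastic gradient descent (DP-SGD) [2] addresses the second by clipping each per-sample gradient at a threshold $C$ and adding noise proportional to $C$.

The work of Wei et al. [1] links the two. A random mask of rate $s$ multiplies the expected squared norm of a fixed gradient by $s$, so their DP-SparFL algorithm clips at $\sqrt s\,C$. To keep the upload sparse, it uses one mask for all local steps of a round. After the first step, however, the iterate depends on the mask, and so does the gradient. Clipping still guarantees privacy, but it may now discard most of the signal. We therefore ask: *how large can a masked gradient be at a point reached by training inside the same mask?*

Several other methods reuse a mask. The work in [3] redraws it once per epoch, and the work in [4] keeps random layerwise projections for a prescribed number of steps. The work in [5] analyzes training on a fixed support and retains the clipping bias as a separate error term.

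The guarantees for a reduced threshold that we know of avoid the dependence between mask and gradient. The work in [6] draws a fresh direction at every step. The work in [7] treats generalized linear models, whose per-sample gradients lie on lines that do not depend on the iterate. In a different direction, [8] obtains dimension-free rates when gradients concentrate near a fixed subspace. Without such structure, the available guarantees on a $k$-dimensional subspace are the rates of [9], which are tight for general $k$-dimensional problems.

We show that a uniformly random subspace is much easier than a general one. Our contributions are the following.

- We prove that, for a uniformly rotated mask, the square-root rule holds up to a logarithm in all directions but one, at all iterates simultaneously (Theorem 2). The number of local steps plays no role. The logarithm is necessary (Theorem 3), and neither coordinate masks nor Hadamard rotations have this property (Proposition 1).
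- We give an algorithm with a separate threshold for the exceptional direction. Its excess loss can be smaller than that of every single-threshold method by a factor of order $d^{1/4}/\sqrt{\ln d}$ (Theorems 1 and 4).
- We determine the minimax excess loss of convex local training, up to constants under pure DP and up to $\sqrt{\ln(3/s)}$ under concentrated DP (Theorem 4).

We borrow three ideas. Rotating before compressing appears in [10]. Clipping two components of a gradient separately appears in [11], [12], where the splitting directions come from public data or earlier noisy gradients. Lastly, Theorem 2 is a first-order counterpart of the Dvoretzky–Milman theorem [13]–[15], and its proof uses Schechtman's two-point conditioning [15] (see also [16, Lemma 9]). That theorem controls function values. Combined with convexity, it gives a gradient bound of order $s^{1/4}$ on one sphere, whereas we obtain the optimal order on the whole subspace.

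Section II gives background, and Section III sets up the local problem. Section IV presents the gradient bound and the algorithm. Section V gives the minimax rates, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

Norms are Euclidean unless marked otherwise. The symbols $c,K>0$ denote absolute constants that may change between occurrences. We write $\mathrm{clip}_B(g)=g\min\{1,B/\|g\|\}$.

### A. Federated Learning

In each round, a selected client receives a global model $w\in\mathbb R^d$. It performs $\tau$ local steps on its per-sample losses $f_1,\dots,f_n$ and uploads its displacement from $w$. The server aggregates the uploads into the next global model.

### B. Differential Privacy

Two datasets are neighbors if they differ by replacing one record.

**Definition 1.** A mechanism is $\epsilon$-DP if its output laws $P,Q$ on any two neighbors satisfy $P\le e^\epsilon Q$. It is $\rho$-zCDP (zero-concentrated DP) if their Rényi divergences satisfy $D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$.

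We use the following facts [17]. Adding $\mathcal N(0,\nu^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP. Privacy parameters add under adaptive composition. For datasets differing in $m$ records,
$$\mathrm{KL}(P\|Q)\le m^2\rho\ \ \text{under zCDP},\qquad \mathrm{KL}(P\|Q)\le m\epsilon\ \ \text{under $\epsilon$-DP}.\tag{1}$$

### C. Gradient Sparsification

Let $2\le k\le d$ and $s=k/d$. A *mask* is a matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns. Local models have the form $w+Ux$, so only $x\in\mathbb R^k$ is uploaded. The columns of a *coordinate mask* are standard basis vectors. A *rotated mask* is a uniformly distributed $U$, that is, a coordinate mask in a uniformly random orthonormal basis. Masks are rotated unless stated otherwise.

We need two concentration results. If $\theta$ is uniform on the unit sphere of $\mathbb R^m$ and $\phi$ is $1$-Lipschitz, Lévy's inequality [18] states that
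$$\Pr[\phi(\theta)>\mathbb E\phi+t]\le e^{-(m-2)t^2/2}.\tag{2}$$
For $m=d$, the Dvoretzky–Milman theorem for Lipschitz functions [14], [15], [19, Sec. 7.2] states that
$$\Pr\Big[\sup_{\|z\|=1}|\phi(Uz)-\mathbb E\phi|>K(\sqrt s+t)\Big]\le2e^{-dt^2}.\tag{3}$$

## III. System Model

### A. Loss Model

The model $w$ and the losses are fixed before $U$ is drawn. The server knows $U$, so privacy must hold for every fixed $w$ and $U$. Local displacements satisfy $\|x\|\le R$.

**Assumption 1.** Each loss $f:\mathbb R^d\to\mathbb R$ is $C$-Lipschitz. It has a fixed measurable (sub)gradient map $\nabla f$, with $\|\nabla f\|\le C$, such that for some $L\ge0$ and all $v,v'$,
$$f(v')\ge f(v)+\langle\nabla f(v),v'-v\rangle-\tfrac L2\|v'-v\|^2.\tag{4}$$

The case $L=0$ covers all convex Lipschitz losses. Positive $L$ covers $L$-smooth non-convex losses. The *masked gradient* is
$$g_f(x)=U^\top\nabla f(w+Ux).$$

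### B. Local Training Problem

For convex losses, let $F(x)=\frac1n\sum_if_i(w+Ux)$. The normalized worst-case excess loss of a local solver with output $\hat x$, $\|\hat x\|\le R$, is
$$\mathcal E=\frac1{CR}\sup_{f_1,\dots,f_n}\mathbb E\Big[F(\hat x)-\min_{\|x\|\le R}F(x)\Big].$$
The expectation is over the mask and the solver.

By convexity, $F(x)\ge F(0)+\langle U^\top a,x\rangle$ with $a=\frac1n\sum_i\nabla f_i(w)$. Since $\mathbb E\|U^\top a\|\le\sqrt s\,C$, the output $\hat x=0$ achieves
$$\mathcal E\le\sqrt s.\tag{5}$$

### C. The Limit of a Single Threshold

A *single-threshold method* fixes $B>0$ and $\tau$ before seeing $U$. It chooses $x_0,\dots,x_{\tau-1}$ adaptively and accesses the data only through
$$\frac1n\sum_i\mathrm{clip}_B\big(g_{f_i}(x_\ell)\big)+\mathcal N\Big(0,\frac{2\tau B^2}{n^2\rho}I\Big),\qquad \ell=0,\dots,\tau-1.\tag{6}$$
This noise level is the standard calibration for $\rho$-zCDP. The update rule and the output rule are arbitrary.

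**Theorem 1.** *For $0<\rho\le1$, every single-threshold method satisfies*
$$\mathcal E\ge c\min\Big\{\sqrt s,\ \frac{\sqrt k}{n\sqrt\rho}\Big\}.$$

*Proof.* This is proved in Appendix C. ∎

The bound is attained by the better of $\hat x=0$ and noisy gradient descent with $B=C$. In the worst case, therefore, rescaling the threshold gains nothing. The obstruction is the loss $f(v)=C\|v-w\|$. For every mask and every $x\ne0$, its masked gradient is $Cx/\|x\|$, which is not shrunk at all.

## IV. Two-Threshold Clipping for Differentially Private FL

We first show that the direction of $x$ is the only obstruction, and then turn this into an algorithm.

### A. A Uniform Bound on the Masked Gradient

Let $P_x=xx^\top/\|x\|^2$, with $P_0=0$, and let $P_x^\perp=I-P_x$. We call $P_xg_f(x)$ the *radial* part and $P_x^\perp g_f(x)$ the *tangential* part of the masked gradient. Put $\Lambda=1+LR/C$. If $L=0$, we set $\Lambda=1$ and also allow $R=\infty$.

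**Theorem 2.** *Let $f$ satisfy Assumption 1, let $0<\beta\le1/2$, and define*
$$\gamma=\min\Bigg\{1,\ 6\sqrt{s\ln\frac{3\Lambda}s+\frac{\ln(1/\beta)}d}\Bigg\}.\tag{7}$$
*With probability at least $1-\beta$ over $U$,*
$$\|P_x^\perp g_f(x)\|\le\gamma C\qquad\text{for all }x\in\mathbb R^k\text{ with }\|x\|\le R.$$

*Proof.* This is proved in Appendix A. ∎

The event in Theorem 2 depends only on $f$, $w$ and $U$. It therefore covers every optimizer, step size and number of steps, whatever the other records are. For convex losses it requires neither smoothness nor a bounded domain.

For a gradient independent of the mask, no factor $\ln(1/s)$ is needed. Under reuse, this factor cannot be removed.

**Theorem 3.** *There is an absolute constant $s_0>0$ with the following property. If $s\le s_0$, there is a convex $C$-Lipschitz loss $f$ such that, with probability at least $1/2$, for every $r>0$,*
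$$\sup_{\|x\|=r}\|P_x^\perp g_f(x)\|\ge C\sqrt{\frac s8\ln\frac1{8s}}.$$

*Proof.* This is proved in Appendix B. ∎

For a fixed vector, a randomized Hadamard transform is a standard substitute for a uniform rotation [10]. It is not a substitute here.

**Proposition 1.** *There is a convex $C$-Lipschitz loss whose tangential gradient has norm $3C/5$ at some point, for every coordinate mask. The same is true for the class of masks with all entries $\pm d^{-1/2}$, which includes randomized Hadamard masks.*

*Proof.* Take $f(v)=C\|v-w\|_\infty$ in the first case and $f(v)=C\|v-w\|_1/\sqrt d$ in the second. Let $x=r(4/5,3/5,0,\dots,0)$ with $r>0$. In both cases $f$ is differentiable at $w+Ux$, with gradient $CUe_1$. Hence $g_f(x)=Ce_1$, whose tangential part has norm $3C/5$. ∎

### B. The Algorithm

Theorem 2 suggests clipping the radial part at $C$ and the tangential part at $\gamma C$.

**Algorithm 1 (local training in one round).** Draw a fresh rotated mask $U$ and set $x_0=0$. For $\ell=0,\dots,\tau-1$, write $P=P_{x_\ell}$ and perform the following steps.

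1. **Masking.** Sample a batch $\mathcal B$ and compute $g_i=g_{f_i}(x_\ell)$ for $i\in\mathcal B$.
2. **Clipping.** Set $\bar g_i=\mathrm{clip}_C(Pg_i)+\mathrm{clip}_{\gamma C}(P^\perp g_i)$.
3. **Perturbing.** With $A=\sqrt2\,C(P+\gamma P^\perp)$ and fresh $Z_\ell\sim\mathcal N(0,I_k)$, set $\tilde g=\sum_{i\in\mathcal B}\bar g_i+\hat\sigma AZ_\ell$.
4. **Updating.** Let $x_{\ell+1}$ be the projection of $x_\ell-\eta\tilde g/|\mathcal B|$ onto the ball of radius $R$.

The client uploads the last iterate or the average iterate.

**Proposition 2.** *Algorithm 1 has the following properties.*

1. *Each step is a post-processing of a (subsampled) Gaussian mechanism with per-sample norm bound $1$ and noise multiplier $\hat\sigma$. With full batches, a round is $(2\tau/\hat\sigma^2)$-zCDP.*
2. *The noise satisfies $\mathbb E\|\hat\sigma AZ_\ell\|^2\le2\hat\sigma^2C^2(1+k\gamma^2)$.*
3. *Consider $T$ rounds of FL on $n_{\rm tot}$ records in total, all satisfying Assumption 1. Suppose that the clients and rates of each round are chosen before its masks are drawn. With probability at least $1-Tn_{\rm tot}\beta$, clipping never changes any gradient.*

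*Proof.* The matrix $A$ depends only on earlier private outputs, and $\|A^{-1}\bar g_i\|^2\le\frac12+\frac12$. Since $\tilde g=A(\sum_iA^{-1}\bar g_i+\hat\sigma Z_\ell)$, and the inner sum has sensitivity at most $2$, claim 1 follows. Claim 2 follows from $\operatorname{tr}A^2\le2C^2(1+k\gamma^2)$. For claim 3, condition on the history before a round, apply Theorem 2 to each participating record, and take a union bound over records and rounds. ∎

For convex losses and $\ln(1/\beta)\le k$, the noise energy is $O(\hat\sigma^2C^2(1+ks\ln(3/s)))$. Unscaled clipping requires $\hat\sigma^2C^2k$, and the square-root rule aims at $\hat\sigma^2C^2ks$. Thus, for $k\ge\sqrt d$, Algorithm 1 achieves the intended saving up to a logarithm, and with high probability it has no clipping bias.

## V. Optimal Accuracy of Local Training

Let $\mathcal E^\star_\epsilon$ and $\mathcal E^\star_\rho$ be the infima of $\mathcal E$ over all $\epsilon$-DP and all $\rho$-zCDP local solvers, respectively. These solvers may use the losses in any way.

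**Theorem 4.** *Let $0<\epsilon,\rho\le1$ and $\ln n\le d^{1/3}$. Then*
$$\mathcal E^\star_\epsilon=\Theta\Big(\min\Big\{\sqrt s,\ \frac{1+k^{3/2}/\sqrt d}{n\epsilon}\Big\}\Big)\tag{8}$$
*and*
$$c\min\Big\{\sqrt s,\ \frac{1+k/\sqrt d}{n\sqrt\rho}\Big\}\le\mathcal E^\star_\rho\le K\min\Big\{\sqrt s,\ \frac{1+k\sqrt{\ln(3/s)/d}}{n\sqrt\rho}\Big\}.\tag{9}$$
*The upper bound in (9) is attained by the better of $\hat x=0$ and Algorithm 1. The lower bounds hold for every $n$.*

*Proof.* The lower bounds are proved in Appendix C and the upper bounds in Appendix D. ∎

When $n$ is large enough that the second term in each minimum is the smaller one, Theorem 4 has three consequences.

- Private training in a random subspace costs no more than a one-dimensional problem if $k\le d^{1/3}$ under pure DP, or if $k\le\sqrt{d/\ln d}$ under zCDP. The exponents $1/3$ and $1/2$ are optimal.
- If the square-root rule held in every direction, the numerators would not contain the additive $1$. No private algorithm can remove this term. For small $k$, the full saving suggested by the rule is therefore unattainable.
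- At $k=\lceil\sqrt d\rceil$ and $n\sqrt\rho\ge\sqrt d$, every single-threshold method has $\mathcal E=\Omega(d^{1/4}/(n\sqrt\rho))$. Algorithm 1 has $\mathcal E=O(\sqrt{\ln d}/(n\sqrt\rho))$.

## VI. Conclusions

When a uniformly rotated mask is reused, the masked gradient can keep its full size along the local displacement. In all other directions together, for convex losses, its size is at most of order $C\sqrt{s\ln(3/s)}$, and this order is sharp. Clipping the two parts separately gives rates that no single threshold can reach.

The bounds in (9) still differ by a factor of up to $\sqrt{\ln(3/s)}$ when $\sqrt{d/\ln d}\ll k\ll d$. Our rates compare with the best model inside the mask, and we do not claim a new convergence rate for the global model. Finally, applying a rotated mask costs $O(dk)$ operations. Proposition 1 excludes the usual fast substitute, and we leave open whether another fast transform satisfies Theorem 2.

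## Appendix

### A. The Uniform Tangential Bound

After translating and dividing $f$ by $C$, we may assume $w=0$, $f(0)=0$, $C=1$ and $\Lambda=1+LR$. Let $\gamma_0$ be the square root in (7). If $6\gamma_0\ge1$, there is nothing to prove. Otherwise $s\ln(3/s)<1/36$, which gives $s<1/64$, $d>128$ and $\sqrt s\le\gamma_0/2$. Set
$$h=\sqrt s/\Lambda,\qquad \xi=s/\Lambda=h\sqrt s=\Lambda h^2,\qquad t=3\gamma_0<\tfrac12 .$$

For a unit vector $v\in\mathbb R^d$ and finite $r\in(0,R]$, define
$$\psi_r(v)=\frac{f(rv)}r+\frac{Lr}2 .$$
This function is $1$-Lipschitz in $v$, and its values lie in an interval of length at most $2\Lambda$. By (4), $f+\frac L2\|\cdot\|^2$ is convex. It vanishes at $0$, so its difference quotient $\psi_r(v)$ is non-decreasing in $r$. Define $\psi_0$, and $\psi_\infty$ if $R=\infty$, as monotone limits. They are also $1$-Lipschitz.

*Step 1: two directions and all radii.* Fix unit vectors $y,z\in\mathbb R^k$ with $y\ne\pm z$. The vectors $a=(y+z)/2$ and $b=(y-z)/2$ are orthogonal. Conditionally on $Ua$,
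$$Uy=Ua+\|b\|\theta,\qquad Uz=Ua-\|b\|\theta,$$
where $\theta$ is uniform on the unit sphere of $(Ua)^\perp$. Hence $\psi_r(Uy)$ and $\psi_r(Uz)$ have the same conditional mean, which we call $\mu(r)$.

The function $\mu$ is non-decreasing on $[0,R]$, is continuous by bounded convergence, and increases by at most $2\Lambda$. With $J=\lceil2\Lambda/\xi\rceil$, choose $0=r_0\le\dots\le r_J=R$, depending only on $Ua$, such that $\mu(r_{j+1})-\mu(r_j)\le\xi$.

Apply (2) in dimension $d-1$, noting that $(d-3)/2\ge d/3$. Except with conditional probability $2Je^{-dt^2/3}$, all $0\le j<J$ satisfy
$$\psi_{r_{j+1}}(Uy)\le\mu(r_{j+1})+t\|b\|,\qquad \psi_{r_j}(Uz)\ge\mu(r_j)-t\|b\|.$$
For $r\in[r_j,r_{j+1}]$, monotonicity gives $\psi_r(Uy)\le\psi_{r_{j+1}}(Uy)$ and $\psi_r(Uz)\ge\psi_{r_j}(Uz)$. Therefore
$$\psi_r(Uy)-\psi_r(Uz)\le t\|y-z\|+\xi\qquad\text{for all }r\in[0,R].\tag{10}$$

*Step 2: all nearby directions.* Take a $\xi$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\xi)^k$ points. Since $2J\le(3\Lambda/s)^2$ and $k\ge2$, the probability that (10) fails for some ordered non-antipodal pair of net points is at most
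$$(3\Lambda/s)^{2k+2}e^{-dt^2/3}=(3\Lambda/s)^{2-k}\beta^3\le\beta^3 .$$
Assume that no such failure occurs. If $y,z$ are unit vectors with $\|y-z\|\le h$, their nearest net points are at distance at most $h+2\xi<2$, so they are not antipodal. Hence, for all $r$,
$$\psi_r(Uy)-\psi_r(Uz)\le t(h+2\xi)+3\xi\le th+4\xi.\tag{11}$$

*Step 3: from values to gradients.* Let $x=rz$ with $\|z\|=1$ and $0<r\le R$, and write $g=g_f(x)$. For a unit vector $u\perp z$, put $y=z\cos h+u\sin h$. Then $\|y-z\|^2=2(1-\cos h)\le h^2$. Applying (4) to $rUz$ and $rUy$ and dividing by $r$ gives
$$\psi_r(Uy)-\psi_r(Uz)\ge\langle g,u\rangle\sin h-(1-\cos h)(\langle g,z\rangle+Lr)\ge\langle g,u\rangle\sin h-\frac{\Lambda h^2}2 .$$
Together with (11) and $h\le1/8$, this yields
$$\langle g,u\rangle\le\frac h{\sin h}\big(t+4.5\sqrt s\big)\le1.01\cdot5.25\,\gamma_0\le6\gamma_0 .$$
Taking the supremum over $u$ proves the bound for every $x\ne0$.

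*Step 4: the origin.* The vector $\nabla f(0)$ does not depend on $U$. By rotation invariance and (2), $\|U^\top\nabla f(0)\|\le\sqrt s+t\le6\gamma_0$ except with probability $e^{-dt^2/3}\le\beta^3$. The total failure probability is at most $2\beta^3\le\beta$. ∎

### B. Necessity of the Logarithm

Assume $w=0$ and $C=1$. Put $\kappa^2=\frac s8\ln\frac1{8s}$ and $t=\sqrt{1/4-\kappa^2}$. For small $s_0$ we have $t\ge0.4$. For $\theta$ uniform on the unit sphere of $\mathbb R^d$, define
$$p=\Pr[\theta_1^2+\dots+\theta_k^2\ge1/4],\qquad q=\Pr[\theta_1\ge t].$$

We first show that $q/p$ is small. The sum defining $p$ has the Beta distribution with parameters $a=k/2\ge1$ and $b=(d-k)/2$. Using $\Gamma(a+b)\ge b^a\Gamma(b)$, $\Gamma(a)\le a^{a-1}$ and $b/a\ge1/(2s)$, we obtain
$$p\ge\frac{b^a}{a^{a-1}}\,4^{1-a}\int_{1/4}^1(1-u)^{b-1}du=\Big(\frac b{4a}\Big)^{a-1}\Big(\frac34\Big)^b\ge(8s)^{1-k/2}\Big(\frac34\Big)^{d/2}.$$
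The density of $\theta_1$ at $u$ is at most $\sqrt{d/(2\pi)}\,(1-u^2)^{(d-3)/2}$. Inserting the factor $u/t\ge1$ and integrating over $[t,1]$ gives
$$q\le\sqrt{\frac d{2\pi}}\,\frac{(3/4+\kappa^2)^{(d-1)/2}}{t(d-1)}\le\frac2{\sqrt d}\Big(\frac34\Big)^{d/2}e^{2d\kappa^2/3}.$$
Now $2/\sqrt d\le\sqrt{8s}$ and $e^{2d\kappa^2/3}=(8s)^{-k/12}$. Hence
$$q/p\le(8s)^{5k/12-1/2}\le(8s)^{1/3}.\tag{12}$$

Let $N=\lceil3/p\rceil\le4/p$. Draw independent uniform unit vectors $a_1,\dots,a_N\in\mathbb R^d$, independently of $U$, and define
$$f(v)=\max_i\langle a_i,v\rangle,\qquad z_i=U^\top a_i .$$
The function $f$ is convex and $1$-Lipschitz. Condition on $U$, and call $i$ *large* if $\|z_i\|\ge1/2$. A large index exists with probability at least $1-e^{-3}$.

For each large $i$, choose a unit vector $x_i\in\mathbb R^k$, as a measurable function of $z_i$, with $\langle z_i,x_i\rangle=t$. This is possible because $k\ge2$. By independence and (12), the expected number of pairs $i\ne j$ with $i$ large and $\langle z_j,x_i\rangle\ge t$ is at most
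$$N^2pq\le16(8s)^{1/3}\le\tfrac14,$$
provided that $s_0$ is small enough.

Thus, with probability at least $1-e^{-3}-1/4>1/2$, some large $i$ is the unique maximizer of $j\mapsto\langle a_j,Ux_i\rangle$. On this event, $f$ is differentiable at $rUx_i$ for every $r>0$, with gradient $a_i$. Consequently,
$$\|P_{x_i}^\perp g_f(rx_i)\|^2=\|z_i\|^2-t^2\ge\kappa^2 .$$
By Fubini's theorem, some fixed choice of $a_1,\dots,a_N$ has this property with probability at least $1/2$ over $U$. ∎

### C. Lower Bounds on the Excess Loss

By rescaling, assume $w=0$ and $C=R=1$. For a unit vector $a\in\mathbb R^d$ independent of $U$, let
$$\zeta=\|U^\top a\|/\sqrt s,\qquad E=\{1/2\le\zeta\le4\}.$$
We have $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le(k+2)/k\le2$. The Paley–Zygmund and Markov inequalities give $\Pr[E]\ge9/32-1/16\ge1/8$. For $\lambda>0$ and $\mu\ge0$, write
$$F_{\lambda,\mu}(x)=-\frac\lambda{\sqrt s}\langle U^\top a,x\rangle+\mu\|x\| .$$

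**Lemma 1.** *Suppose that two datasets have objectives $F_{\lambda,\mu}$, with $\mu\le\lambda/4$, and $F_{\lambda,5\lambda}$. If, for every $U$, the solver's two output laws are within total variation distance $3/4$, then $\mathcal E\ge\lambda/256$.*

*Proof.* On $E$, the excess loss of $x$ for the first dataset is at least $(\lambda\zeta-\mu)(1-\|x\|)\ge\frac\lambda4(1-\|x\|)$. For the second it is at least $\lambda\|x\|$. The two excess losses therefore sum to at least $\lambda/4$ at every $x$. The output laws share mass at least $1/4$, so the two expected excess losses sum to at least $\frac18\cdot\frac14\cdot\frac\lambda4$. ∎

**Lemma 2.** *Suppose that for each unit vector $a$ there is a dataset with objective $F_{\lambda,0}$. Suppose also that, whenever $E$ holds, the output law on this dataset has KL divergence at most $k/8$ from the output law on the all-zero dataset. Then $\mathcal E\ge\lambda/32$.*

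*Proof.* Draw $a$ uniformly, and condition on $U$ and on a value $\zeta\in[1/2,4]$. The direction $\omega=U^\top a/\|U^\top a\|$ is then uniform on the unit sphere of $\mathbb R^k$. The output $\hat x_0$ on the all-zero dataset is independent of $\omega$, so $\mathbb E e^{u\langle\omega,\hat x_0\rangle}\le e^{u^2/(2k)}$ for all $u$.

The Donsker–Varadhan inequality with $u=k/2$ gives
$$\mathbb E\langle\omega,\hat x\rangle\le\frac{k/8+k/8}{k/2}=\frac12 .$$
The excess loss $\lambda\zeta(1-\langle\omega,\hat x\rangle)$ thus has conditional mean at least $\lambda/4$. Multiplying by $\Pr[E]$ proves the claim. ∎

*Lower bounds in Theorem 4.* Let $\epsilon_*$ denote $\epsilon$ or $\sqrt\rho$, as appropriate. Put
$$m=\min\{n,\lfloor1/\epsilon_*\rfloor\},\qquad \lambda=\min\{\sqrt s/2,\ m/(10n)\}.$$
In the first dataset, every loss equals $-\lambda\langle a,v\rangle/\sqrt s$. In the second, add $(5\lambda n/m)\|v\|$ to $m$ of these losses. All losses are convex and $1$-Lipschitz. By (1) and Pinsker's inequality, the output laws are within total variation distance $1/\sqrt2$. Lemma 1 gives
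$$\mathcal E\ge c\min\{\sqrt s,\ 1/(n\epsilon_*)\}.\tag{13}$$

This suffices if $k<8$. For $k\ge8$, take instead $m=\min\{n,\lfloor k/(8\epsilon)\rfloor\}$ under pure DP, and $m=\min\{n,\lfloor\sqrt{k/(8\rho)}\rfloor\}$ under zCDP. Let $m$ losses equal $-\langle a,v\rangle$ and let the others be zero. By (1), Lemma 2 applies with $\lambda=m\sqrt s/n$. It gives, respectively,
$$\mathcal E\ge c\min\Big\{\sqrt s,\frac{k\sqrt s}{n\epsilon}\Big\},\qquad \mathcal E\ge c\min\Big\{\sqrt s,\frac{\sqrt{ks}}{n\sqrt\rho}\Big\}.$$
Combining these with (13) proves the lower bounds in (8) and (9). ∎

*Proof of Theorem 1.* A single-threshold method is $\rho$-zCDP. If $n\sqrt s<2$, then (13) already gives $\mathcal E\ge c\sqrt s$. Assume therefore that $n\sqrt s\ge2$.

Suppose first that $B\le1/20$. Put $m=\lfloor n\sqrt s/2\rfloor$ and $\lambda=m/(5n)\in[\sqrt s/20,\sqrt s/10]$. Consider two datasets that share $n-m$ copies of the $1$-Lipschitz loss
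$$v\mapsto-\frac{\lambda n}{(n-m)\sqrt s}\langle a,v\rangle .$$
The remaining $m$ losses equal $\|v\|/20$ in the first dataset and $\|v\|$ in the second, with subgradient $0$ at the origin. The objectives are $F_{\lambda,\lambda/4}$ and $F_{\lambda,5\lambda}$. Both norm losses have clipped masked gradient $Bx/\|x\|$ at every $x\ne0$. The output laws are therefore identical, and Lemma 1 gives $\mathcal E\ge c\sqrt s$.

Suppose next that $B>1/20$. Put $\lambda=\min\{\sqrt s,\sqrt k/(120n\sqrt\rho)\}$ and let all losses equal $-\lambda\langle a,v\rangle/\sqrt s$. On $E$, each answer in (6) has mean of norm at most $4\lambda$. By the chain rule, the KL divergence of the transcript from that of the all-zero dataset is at most
$$\tau\cdot\frac{(4\lambda)^2n^2\rho}{4\tau B^2}\le1600\lambda^2n^2\rho\le\frac k8 .$$
Lemma 2 gives the claimed bound. ∎

### D. Upper Bounds on the Excess Loss

Again assume $w=0$ and $C=R=1$. By (5), it suffices to attain the second term of each minimum.

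*1) Concentrated DP.* Run Algorithm 1 with full batches and
$$\beta=\frac1{2n^2},\qquad\tau=\lceil n^2\rho\rceil,\qquad\hat\sigma^2=\frac{2\tau}\rho,\qquad\eta=\frac1{G\sqrt\tau},$$
where $G^2=1+4\tau(1+k\gamma^2)/(n^2\rho)$. Output the average of $x_0,\dots,x_{\tau-1}$. Proposition 2 shows that this is $\rho$-zCDP.

With probability at least $1-1/(2n)$, the conclusion of Theorem 2 holds for all $n$ losses. Fix such a mask. Given the past, $\tilde g/n$ has mean equal to a subgradient of $F$ at $x_\ell$, and second moment at most $G^2$. For a minimizer $x^\star$, it follows that
$$\mathbb E\|x_{\ell+1}-x^\star\|^2\le\mathbb E\|x_\ell-x^\star\|^2-2\eta\,\mathbb E[F(x_\ell)-F(x^\star)]+\eta^2G^2 .$$
Summing over $\ell$ and using convexity bounds the expected excess loss by $G/\sqrt\tau$. For the remaining masks, the excess loss is at most $2$. Hence
$$\mathcal E\le\frac{\sqrt{5+4k\gamma^2}}{n\sqrt\rho}+\frac1n .$$
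Finally, $k\gamma^2\le36\,(k^2\ln(3/s)+k\ln(2n^2))/d$, and $k\ln(2n^2)\le k^2+\ln^2(2n^2)\le k^2+Kd$. This proves the upper bound in (9).

*2) Pure DP.* We release the radial profile of the objective and then run the exponential mechanism [20] with a reduced sensitivity. Subtract constants so that $f_i(0)=0$. For $\theta$ uniform on the unit sphere of $\mathbb R^d$, define
$$M_i(r)=\mathbb Ef_i(r\theta),\qquad M=\frac1n\sum_iM_i,\qquad e_i(x)=f_i(Ux)-M_i(\|x\|).$$
Each $M_i$ is convex and $1$-Lipschitz on $[0,1]$, with $M_i(0)=0$. Moreover, $F(x)=M(\|x\|)+\frac1n\sum_ie_i(x)$.

*Releasing the profile.* For a dyadic interval $I=[u,v]\subseteq[0,1]$, let $H_I$ be the tent function on $I$ with height $1$ at its midpoint. Piecewise linear interpolation gives the uniformly convergent expansion
$$M(r)=rM(1)+\sum_{j\ge0}\ \sum_{|I|=2^{-j}}c_I(M)H_I(r),$$
where $c_I(M)=M(\frac{u+v}2)-\frac12(M(u)+M(v))$.

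The quantity $|c_I(M_i)|$ equals $|I|/4$ times the difference between the chord slopes of $M_i$ on the two halves of $I$. These slopes are non-decreasing from left to right and lie in $[-1,1]$. Hence $\sum_{|I|=2^{-j}}|c_I(M_i)|\le2^{-j-1}$, and the level-$j$ coefficients of $M$ have $\ell_1$-sensitivity at most $2^{-j}/n$.

Add independent Laplace noise of scale $16\cdot2^{-j/2}/(n\epsilon)$ to each level-$j$ coefficient, and of scale $8/(n\epsilon)$ to $M(1)$. Call the resulting function $\tilde M$. The privacy cost is at most $\epsilon/4+\sum_j2^{-j/2}\epsilon/16\le\epsilon/2$.

Tents at one level have disjoint interiors. The expected maximum modulus of $2^j$ unit Laplace variables is at most $1+j$. Therefore
$$\mathbb E\|\tilde M-M\|_\infty\le\frac1{n\epsilon}\Big(8+16\sum_{j\ge0}(1+j)2^{-j/2}\Big)\le\frac K{n\epsilon}.\tag{14}$$

*Truncating the residuals.* Each $e_i$ is $2$-Lipschitz and satisfies $|e_i|\le2$ on the unit ball. Apply (3) to $\theta\mapsto f_i(r\theta)$ for $r=1/d,2/d,\dots,1$, with $t^2=\ln(2dn^2)/d$. For each $i$, with probability at least $1-n^{-2}$,
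$$\sup_{\|x\|\le1}|e_i(x)|\le A_0:=K(\sqrt s+t)+2/d .$$
Let $\bar e_i$ be $e_i$ truncated to $[-A_0,A_0]$, and set
$$\tilde F(x)=\tilde M(\|x\|)+\frac1n\sum_i\bar e_i(x),\qquad\Delta=\sup_{\|x\|\le1}|\tilde F(x)-F(x)| .$$
By (14), $\mathbb E\Delta\le K/(n\epsilon)+2/n^2$.

*Sampling.* Draw $\hat x$ from the unit ball with density proportional to $e^{-b\tilde F}$, where $b=n\epsilon/(8A_0)$. Given $\tilde M$, replacing a record changes $\tilde F$ by at most $2A_0/n$, for every $U$. This step is therefore $\epsilon/2$-DP, and the whole solver is $\epsilon$-DP.

For accuracy, we use a dilation argument, as in the analysis of this mechanism in [9]. Let $\Phi=F-F(x^\star)$ and $W(b)=\int_{\|x\|\le1}e^{-b\Phi(x)}dx$. The map $x\mapsto(x+x^\star)/2$ sends the ball into itself, and convexity gives $\Phi((x+x^\star)/2)\le\Phi(x)/2$. Hence $W(b)\ge2^{-k}W(b/2)$. Conditionally on $U$ and $\tilde M$,
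$$\mathbb Ee^{b\Phi(\hat x)/2}\le e^{2b\Delta}\,\frac{W(b/2)}{W(b)}\le2^ke^{2b\Delta}.$$
Jensen's inequality, followed by averaging over $U$ and $\tilde M$, gives
$$\mathbb E\Phi(\hat x)\le4\,\mathbb E\Delta+\frac{2k}b\le K\,\frac{1+kA_0}{n\epsilon}.$$
Since $\ln(2dn^2)\le Kd^{1/3}$, we have
$$kt\le\frac{k^{3/2}+\ln^{3/2}(2dn^2)}{\sqrt d}\le\frac{k^{3/2}}{\sqrt d}+K .$$
Thus $kA_0\le K(1+k^{3/2}/\sqrt d)$, which proves the upper bound in (8). ∎
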